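# SHARP THRESHOLDS FOR FREQUENCY-DOMAIN SEPARATION OF PARAUNITARY MIXTURES OF FINITE-MEMORY SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many frames are needed to separate a convolutive mixture blindly at every frequency. The model is block-circular, with an arbitrary unknown unitary matrix in each of $K$ bins and white Gaussian noise. The sources are independent, bounded, white and of finite memory, with quarter-turn symmetry and nonzero trispectra. They may be non-linear. As $K\to\infty$, the number of frames needed to bring the crosstalk below $c\le 1/2$ in all bins has the sharp threshold $\log K/\Psi(c)$. Here $\Psi$ is an explicit function of the power spectra $J_j(\omega)$ of the source scores. If it vanishes, no multiple of $\log K$ suffices. For the frequency permutation problem, the threshold is
$$\log K\Big/\min_{\omega,\,i\ne j}\log\frac{J_i(\omega)+J_j(\omega)}2,$$
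and it is reached in polynomial time. The estimators do not use the source laws, only a bound on the memory and a large enough tuning parameter.

## 1. INTRODUCTION

The Fourier transform splits a convolutive mixture into many instantaneous ones. This creates two difficulties. The sources must be ordered consistently across bins, and they become nearly Gaussian in each bin as the frames grow longer. Pesquet, Chen and Petropulu [1] showed that contrasts which couple frequencies through the trispectrum remove the ordering ambiguity, even for non-linear sources such as coded signals. Their result concerns exact statistics. It leaves open how much data is needed and how this amount depends on the sources.

We answer both questions, with exact constants, for the block-circular unitary model and the noisy finite-memory sources of Section 2. Although one bin is almost Gaussian, a non-linear function of the other bins predicts it. This prediction acts as a pilot signal with signal-to-noise ratio $J_j(\omega)-1$. Such pilots can be built blindly, and no method beats the threshold they give. The threshold for the right source to dominate every output in every bin turns out to be that of the permutation problem alone. Thus an oracle that separates each bin perfectly does not lower it.

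Practical methods align the bins through envelopes or directions of arrival [2, 3], or by independent vector analysis [4]. The loss caused by long frames is documented in [5]. Identifiability conditions and Cramér-Rao bounds are known for a fixed number of bins [6]. Polylogarithmically many frames suffice to invert a scalar filter with sparse i.i.d. inputs, under conditions on the filter [7, 8]. Sharp error exponents are known for permutation synchronization from independent pairwise measurements [9, 10]. We know of no earlier sharp threshold for the separation problem studied here, even with i.i.d. sources.

Several ideas are borrowed. A rough global estimate followed by local decisions is the scheme of [9, 11]. Combining time-domain non-linearities with frequency-domain filters goes back at least to [12]. Removing a bin from its own prediction follows the extrinsic principle of message passing [13]. We also use Hoeffding's test [14], reference signals [15], and Grothendieck's inequality as in [16].

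Section 2 sets out the model. Section 3 relates it to a pilot-aided problem. Section 4 proves the thresholds and examines some specific cases.

## 2. PROBLEM STATEMENT

There are $N\ge2$ complex sources $s_j$, with noisy versions $y_j=s_j+b_j$. We observe $m$ independent frames of length $K$:
$$X_t(k)=W_kY_t(k),\qquad Y_t(k)=K^{-1/2}\sum_{n=0}^{K-1}y_t(n)e^{-\imath\omega_kn},\qquad\omega_k=\frac{2\pi k}K. \tag{1}$$
Here $t=1,\dots,m$, and $y_t(n)\in\mathbb C^N$ collects the noisy sources in frame $t$. Such a model is exact for block transmission with a cyclic prefix. The assumptions are the following.

**A1.** $s_j(n)=F_j(\xi_j(n),\dots,\xi_j(n-L))$, where $L\ge1$, $F_j$ is bounded and measurable, and the $\xi_j$ are independent real i.i.d. sequences. In a frame, $n$ is read modulo $K$. The same formula on $\mathbb Z$ defines the stationary source.

**A2.** Each $s_j$ is white with variance $1-\sigma^2$. The law of a frame of $s_j$ is unchanged by multiplication by $\imath$.

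**A3.** No source has an identically zero trispectrum.

**A4.** The $b_j(n)$ are i.i.d. $\mathcal{CN}(0,\sigma^2)$ and independent of the $\xi_j$, with $0<\sigma<1$.

**A5.** The $W_k$ are arbitrary unitary matrices, with columns $w_{j,k}$.

By A5, the noise may equally be placed at the sensors. The number $N$, the sources and $\sigma$ stay fixed as $K\to\infty$. Constants denoted by $C$ do not depend on $K$, $m$ or $W$.

An estimator returns unit vectors $g_{i,k}$, and its $i$-th output in bin $k$ is $g_{i,k}^HX(k)$. Its worst crosstalk is
$$\mathcal L=\min_\pi\max_{j,k}\big(1-|g_{\pi(j),k}^Hw_{j,k}|^2\big), \tag{2}$$
where the permutation $\pi$ is common to all bins. The case $\mathcal L=0$ is type-II separation in the sense of [1].

The *score* of the stationary noisy source is $\rho_j(n)=\sigma^{-2}E[b_j(n)\mid y_j]$, where the conditioning is on the whole sequence. We call its power spectrum $J_j(\omega)$ the *Fisher spectrum*. For an i.i.d. source, it is the usual Fisher information. For $0<c\le1/2$ and $v_1,v_2\ge0$, let
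$$D(c;v_1,v_2)=\min\det(I_2+v_1\alpha\alpha^T+v_2\beta\beta^T), \tag{3}$$
where $\alpha,\beta\in\mathbb R^2$ range over the ellipses
$$\frac{\alpha_1^2}{1-c}+\frac{\alpha_2^2}{c}=1,\qquad\frac{\beta_1^2}{c}+\frac{\beta_2^2}{1-c}=1. \tag{4}$$
The exponent that governs the problem is
$$\Psi(c)=\min_{\omega,\,i\ne j}\log D\big(c;J_i(\omega)-1,J_j(\omega)-1\big). \tag{5}$$
We read $1/0$ as $\infty$. For $c=1/2$, the minimum in (3) is attained at $\alpha=\pm\beta$, so
$$\Psi(1/2)=\min_{\omega,\,i\ne j}\log\frac{J_i(\omega)+J_j(\omega)}2. \tag{6}$$

## 3. A PILOT-AIDED PROBLEM

### 3.1. Properties of the sources

We drop the index $j$ when a single source is involved. Gaussian integration by parts gives
$$E[f(y)\overline{\rho(n)}]=E[\partial f/\partial y(n)] \tag{7}$$
for smooth $f$ of finitely many samples with polynomially bounded derivatives. Hence the cross-spectrum $S_{y\rho}$ equals $1$, and $J\ge1$. If $J\equiv1$, then $\rho=y$, and (7) makes $y$ Gaussian. This is excluded by A3.

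We shall use a standard normal approximation for locally dependent sums.

**(G)** Let a vector of fixed dimension be a sum of $O(K)$ centred terms on a cycle, with bounded range of dependence and third absolute moments $O(K^{-3/2})$. Then the mean of any fixed smooth compactly supported function of it is within $O(K^{-1/2})$ of the mean under the Gaussian law with the same covariance.

**Lemma 1.** *(i) There is $\gamma>0$ with the following property. If a $\sigma$-field $\mathcal G$ lies between $\sigma(y(n):|n|\le q)$ and $\sigma(y;\ \xi(n):n\notin[-q,q-L])$, then*
$$\|\sigma^{-2}E[b(0)\mid\mathcal G]-\rho(0)\|_2\le Ce^{-\gamma q}.$$
*(ii) The joint law of any number of frames of $y$ satisfies a logarithmic Sobolev inequality with a constant independent of $K$ and of the number of frames.*

*Proof.* (i) Given the larger $\sigma$-field, the inputs in $[-q,q-L]$ have their product law reweighted by $\prod_{|n|\le q}\exp(-|y(n)-s(n)|^2/\sigma^2)$. The other inputs act as boundary conditions. Grouped in blocks of length $L$, the inputs form a Markov chain whose forward kernels do not involve the left boundary.

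Suppose $|b(n)|\le1$ for the $L$ observations linking two consecutive blocks. The linking weight is then bounded above and below by positive constants, so the kernel contracts total variation by a fixed factor less than one. These noise events are independent and have a fixed positive probability. The same argument applies from the right. The oscillation of the posterior mean of $s(0)$ over all boundary conditions therefore has $L^2$ norm at most $Ce^{-\gamma q}$.

The mean given the smaller $\sigma$-field is an average over boundary conditions, so the two extreme conditional means are that close. Pythagoras' theorem extends this to all intermediate $\sigma$-fields, including $\sigma(y)$.

(ii) Write $\operatorname{Ent}(f^2)=E\operatorname{Ent}_b(f^2)+\operatorname{Ent}_\xi(E_bf^2)$. The Gaussian inequality bounds the first term by $CE|\nabla f|^2$. By tensorization and convexity of entropy, the second is at most
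$$\sum_nE\operatorname{Ent}_{\xi(n),\,b_{I_n}}(f^2),\qquad I_n=\{n,\dots,n+L\}.$$
With the other variables fixed, $y_{I_n}$ is a bounded vector plus independent Gaussian noise. Such a law has a logarithmic Sobolev constant depending only on the bound and on $\sigma$ [17]. The sum is thus at most $C\sum_nE|\nabla_{I_n}f|^2\le CE|\nabla f|^2$. Finally, tensorize over sources and frames. □

Part (ii) gives the Poincaré inequality and Gaussian concentration of Lipschitz functions, with dimension-free constants.

Let $\rho^{(q)}(n)=\sigma^{-2}E[b(n)\mid y(n-q),\dots,y(n+q)]$. This process is centred and $(2q+L)$-dependent. By (i), the covariances and cross-covariances of $\rho$ and $\rho^{(q)}$ decay exponentially, uniformly in $q$. Hence $J$ is continuous, and
$$S_{\rho^{(q)}\rho^{(q)}}\to J,\qquad S_{\rho^{(q)}\rho}\to J,\qquad S_{\rho^{(q)}y}\to1\quad\text{uniformly}. \tag{8}$$

### 3.2. The Gaussian pilot model

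For a unitary $U$ with columns $w_j$ and $v\in[0,\infty)^N$, let $P_{U,v}$ be the law of $(X,Z)$, where
$$Z_j=\sqrt{v_j}\,w_j^HX+\zeta_j,\qquad X,\zeta\ \text{independent }\mathcal{CN}(0,I). \tag{9}$$
Let $p_{U,v}$ be its density. For a probability measure $\mu$ on the unitary group, put
$$H(\mu,v)=\int\exp\Big(\int\log p_{U,v}(x,z)\,d\mu(U)\Big)\,dx\,dz.$$

**Lemma 2.** *We have $H(\mu,v)^{-1}=\det\big(I+\sum_jv_j\operatorname{Cov}_\mu(w_j)\big)$. If the largest eigenvalue of $E_\mu w_iw_i^H$ equals $1-c$, with $0<c\le1/2$, then*
$$H(\mu,v)^{-1}\ge D\big(c;v_i,\min_{j\ne i}v_j\big).$$

*Proof.* We have
$$E_\mu|z_j-\sqrt{v_j}\,w_j^Hx|^2=|z_j-\sqrt{v_j}\,(E_\mu w_j)^Hx|^2+v_jx^H\operatorname{Cov}_\mu(w_j)\,x.$$
Integrating in $z$ and then in $x$ gives the formula.

For the inequality, take $i=1$ and $v'=\min_{j\ne1}v_j$. Choose a basis in which $P=E_\mu w_1w_1^H$ is diagonal with first entry $1-c$. Then $P\preceq\operatorname{diag}(1-c,c,\dots,c)$.

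The positive semidefinite matrix $\sum_{j>1}\operatorname{Cov}_\mu(w_j)$ equals $I-P$ minus a positive semidefinite matrix of rank at most $N-1$. It therefore dominates $dd^H$ for some $d$ with $d^H(I-P)^{-1}d=1$.

Put $e=w_1-E_\mu w_1$, and split off the first coordinates: $e=(e_1,e')$ and $d=(d_1,d')$. Define $\alpha=(\|e_1\|,\|e'\|)$, with norms in $L^2(\mu)$, and $\beta=(|d_1|,|d'|)$. Keeping the terms of degree at most two in the expansion of the determinant gives
$$H^{-1}\ge1+v_1|\alpha|^2+v'|\beta|^2+v_1v'E_\mu\big(|e|^2|d|^2-|d^He|^2\big).$$
By Lagrange's identity and the triangle inequality, the last mean is at least
$$E_\mu|e_1d'-d_1e'|^2\ge(\alpha_1\beta_2-\alpha_2\beta_1)^2.$$
Thus $H^{-1}\ge\det(I_2+v_1\alpha\alpha^T+v'\beta\beta^T)$.

Since $(E_\mu w_1)(E_\mu w_1)^H\preceq\operatorname{diag}(1-c,c,\dots,c)$, we have $\alpha_1^2/(1-c)+\alpha_2^2/c\ge1$. Since $I-P\succeq\operatorname{diag}(c,1-c,\dots,1-c)$, we have $\beta_1^2/c+\beta_2^2/(1-c)\ge1$. Shrinking $\alpha$ and $\beta$ onto the ellipses (4) can only decrease the determinant. □

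### 3.3. Blind pilots

A *filter* is a family $f=(f_k)$ of row vectors with $|f_k|\le1$. Its output $u$ has DFT $f_kY(k)$. We identify $f$ with a step function of $\omega$, so that $\|f\|^2=K^{-1}\sum_k|f_k|^2$.

For each $q$, consider the smooth compactly supported functions $\varphi:\mathbb C^{2q+1}\to\mathbb C$ with $\varphi(\imath z)=\imath\varphi(z)$, and fix a countable uniformly dense subset. Allow these functions to be preceded by any scalar FIR filter with rational complex taps and gain at most one. Enumerate all the resulting sliding-window functions as $\varphi_1,\varphi_2,\dots$ This *dictionary* does not depend on the sources, and each member has bounded first and second derivatives.

Let $u^{(k)}$ be $u$ with bin $k$ set to zero. The *pilot* at bin $k$ is
$$Z_k(\varphi,f)=K^{-1/2}\sum_n\varphi\big(u^{(k)}(n-q),\dots,u^{(k)}(n+q)\big)e^{-\imath\omega_kn}+\zeta, \tag{10}$$
where $\zeta$ is an independent $\mathcal{CN}(0,1)$ dither. Below, $\mathbf e_j$ is the $j$-th coordinate vector.

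**Lemma 3.** *(i) For each $j$, fix $\varphi^j$ in the dictionary and let $f^j\to a_j\mathbf e_j^T$ in $L^2$, with $|a_j|\le1$. Let $\omega_k\to\omega$. Then $Y(k)$ and the pilots $Z_k(\varphi^j,f^j)$ converge jointly, in law and in moments, to $Y$ and*
$$h_jY_j+\sqrt{\tau_j}\,\zeta_j,\qquad Y,\zeta\ \text{independent }\mathcal{CN}(0,I).$$
*The gain $h_j$ and the variance $\tau_j\ge1$ are continuous in $(\omega,a_j)$.*

*(ii) Let $\mathcal A\subset L^2$ be a compact set of functions of modulus one, and let $\eta>0$. For some $r$,*
$$\max_{\varphi\in\{\varphi_1,\dots,\varphi_r\}}|h_j|^2/\tau_j\ge J_j(\omega)-1-\eta\qquad\text{for all }j,\ \omega\text{ and }a_j\in\mathcal A.$$

*Proof.* Without its dither, the pilot is centred by A2 and is Lipschitz in $y$, uniformly in $K$, $k$ and $f$. All its moments are therefore bounded. We first show that, with a common dither,
$$E|Z_k(\varphi,f)-Z_k(\varphi,f')|^2\le C_\varphi\|f-f'\|^2\qquad\text{for every }k. \tag{11}$$

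Write $u^{(k)}=Ay$ and $\epsilon_k(n)=K^{-1/2}e^{\imath\omega_kn}$. The gradient of $\operatorname{Re}Z_k$ or $\operatorname{Im}Z_k$ with respect to $u^{(k)}$ has the form
$$d(n)=\epsilon_k(n)\psi_n+\overline{\epsilon_k(n)}\,\tilde\psi_n.$$
Here $\psi_n$ and $\tilde\psi_n$ are Lipschitz sliding-window functions of $u^{(k)}$, built from $\overline{\partial\varphi}$ and $\bar\partial\varphi$ respectively. By stationarity, $E\psi_n$ is constant. Also $E\tilde\psi_n=0$, because $\bar\partial\varphi(\imath z)=-\bar\partial\varphi(z)$. So $Ed$ is a multiple of $\epsilon_k$, which both $A^H$ and $A'^H$ annihilate. The gradient of the difference with respect to $y$ is thus
$$(A-A')^H(d-Ed)+A'^H(d-d').$$
The map $u^{(k)}\mapsto d$ is $CK^{-1/2}$-Lipschitz. By the Poincaré inequality, every DFT coefficient of $d$ has variance at most $C/K$. The first term therefore has mean square at most $C\|f-f'\|^2$. So has the second, since $E|(A-A')y|^2\le K\|f-f'\|^2$. A second use of the Poincaré inequality gives (11).

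(i) Suppose first that $f=a\mathbf e_j^T$, where $a$ is a trigonometric polynomial. The process $\varphi(u)$ has finite range of dependence, and $u^{(k)}=u-a(\omega_k)Y_j(k)\epsilon_k$. Expand (10) to first order in this perturbation. The remainder is $O(K^{-1/2})$ in $L^2$, as is the error made by replacing averages of derivatives by their means. The $\bar\partial\varphi$ term has mean zero, and (7) identifies the other mean. We obtain
$$Z_k=\mathrm{DFT}_k[\varphi(u)]-S_{\varphi\rho}(\omega_k)Y_j(k)+\zeta+O_{L^2}(K^{-1/2}).$$
Now (G) applies. Pseudo-covariances vanish by A2, different sources are independent, and
$$h=S_{\varphi y}-S_{\varphi\rho},\qquad\tau=1+S_{\varphi\varphi}-|S_{\varphi y}|^2. \tag{12}$$
For general $a$, use its Fejér means and (11). The bound is uniform in $k$, so it also gives the stated continuity.

(ii) Take $a=1$ and a constant $M$. For fixed $q$, the spectra in (12) are finite sums that depend continuously on $\varphi\in L^2$. Choose $q$ large and a dictionary member close to $M\rho^{(q)}$ in $L^2$. By (8), $|h|^2/\tau$ is then uniformly as close as desired to
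$$\frac{M^2(J-1)^2}{1+M^2(J-1)}\ge J-1-M^{-2}.$$
For $a\in\mathcal A$, precede this $\varphi$ by a FIR filter $p$ close to $\bar a$ in $L^2$. This replaces $a$ by $pa$, which is close to $1$, so (11) applies. Continuity in $a$ and compactness show that finitely many dictionary members suffice. □

### 3.4. Initialization by a contrast

For unitary matrices $G_k$, let $u_1,\dots,u_N$ be the outputs with DFT $G_k^HX(k)$. We use a finite-lag variant of the contrasts of [1]:
$$\mathcal I(G)=\sum_i\ \sum_{|n_1|,|n_2|,|n_3|\le3L}\big|\operatorname{Cum}[u_i(0),\bar u_i(n_1),u_i(n_2),\bar u_i(n_3)]\big|^2.$$
The source cumulants vanish outside this range of lags. The second moments of the outputs are known, so only fourth moments need estimating. From $m_0$ frames, we estimate them by averaging over time and frames, after applying radial clipping $\chi$ at level $R=\log m_0$. Let $\widehat G$ maximize the estimated contrast.

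**Lemma 4.** *(i) If $m_0\to\infty$, then $\mathcal I(\widehat G)\ge\mathcal I(W)-Cm_0^{-1/4}$ with probability tending to one, uniformly in $W$.*

*(ii) There is a compact set $\mathcal A\subset L^2$ of functions of modulus one with the following property. Suppose $K\to\infty$ and $\mathcal I(G)\ge\mathcal I(W)-o(1)$. Then, after reordering and delaying the outputs, $B_k=G_k^HW_k$ converges in $L^2$ along a subsequence to $\operatorname{diag}(a_1,\dots,a_N)$, with all $a_j\in\mathcal A$.*

*Proof.* (i) The empirical mean of a product of at most four clipped filter outputs is $CR^3(m_0K)^{-1/2}$-Lipschitz in the data. It deviates from its expectation by more than $m_0^{-1/4}$ with probability at most $C\exp(-Km_0^{1/2}/CR^6)$.

The filters have a $1/m_0$-net in the supremum norm with at most $\exp(CK\log m_0)$ elements. Passing to the net costs $CR^3/m_0$ when the empirical power is bounded, which holds with probability tending to one. The clipping bias is at most $Ce^{-R^2/C}$. By a union bound, all these moments are estimated within $Cm_0^{-1/4}$, uniformly over the filters. This proves (i).

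(ii) Let $\mathbf b_j$ be column $j$ of $B$, and let $\Gamma_j$ be the trispectrum of source $j$, a nonzero trigonometric polynomial. With $k_4=k_1-k_2+k_3$, the trispectrum tensor of the outputs is
$$\sum_j\Gamma_j\ \mathbf b_j(k_1)\otimes\bar{\mathbf b}_j(k_2)\otimes\mathbf b_j(k_3)\otimes\bar{\mathbf b}_j(k_4).$$
By unitarity, its mean square over $(k_1,k_2,k_3)$ is $\mathcal I(W)$. The contrast $\mathcal I(G)$ is the squared norm of its projection onto the tensors $\sum_i\Gamma_i'\mathbf e_i^{\otimes4}$, where the $\Gamma'_i$ lie in a fixed finite-dimensional space of trigonometric polynomials.

Pass to a subsequence along which the $\Gamma_i'$ converge, and contract the last index with $\mathbf b_j(k_4)$. In mean square,
$$\Gamma_j\ \mathbf b_j(k_1)\otimes\bar{\mathbf b}_j(k_2)\otimes\mathbf b_j(k_3)=\sum_i\Gamma_i'B_{ij}(k_4)\,\mathbf e_i^{\otimes3}+o(1).$$
The zero set of $\Gamma_j$ is closed and has measure zero. Hence the off-diagonal entries of $\mathbf b_j\otimes\bar{\mathbf b}_j\otimes\mathbf b_j$ tend to zero in mean square, that is, $\sum_i\|B_{ij}\|^6\to1$. The matrix $(\|B_{ij}\|^2)$ is doubly stochastic, so after reordering it tends to $I$. For $\beta=B_{jj}$ we get $|\beta|\to1$ in mean square, and
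$$\Gamma_j\,\beta(k_1)\bar\beta(k_2)\beta(k_3)=\Gamma'_j\,\beta(k_4)+o(1). \tag{13}$$
In particular, $|\Gamma_j|=|\Gamma_j'|$.

Multiply (13) by $\overline{\Gamma_j'\beta(k_4)}$ and average. The right side tends to $\|\Gamma_j\|^2>0$. On the left, each monomial of $\Gamma_j\overline{\Gamma'_j}$ contributes at most a constant times the sum of the fourth powers of the moduli of the taps of $\beta$. The largest tap is therefore bounded away from zero.

Move this tap to the origin by a delay, which preserves (13). A subsequence then converges weakly to some $a\ne0$ with $|a|\le1$. Comparing Fourier coefficients in (13) gives
$$\Gamma_j\,a(\omega_1)\bar a(\omega_2)a(\omega_3)=\Gamma_j'\,a(\omega_1-\omega_2+\omega_3).$$
Take squared moduli, cancel $|\Gamma_j|^2$ and integrate. This yields $\|a\|^6=\|a\|^2$. Hence $\|a\|=1$, the convergence is strong, and $|a|=1$.

Let $\mathcal A$ be the set of all limits obtained with this normalization of the delay. Any sequence in $\mathcal A$ can be approximated by a diagonal sequence of normalized near-maximizers, to which the same argument applies. So $\mathcal A$ is compact. □

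## 4. THRESHOLDS FOR SEPARATION

### 4.1. Main results

The estimator depends only on $N$, $L$ and an integer $r$. It splits the frames into two groups of size $m_0=\lceil\sqrt m\,\rceil$ and a third of size $m'=m-2m_0$.

*Step 1: initialization.* Compute $\widehat G$ from the first group. Its outputs define the pilots (10) on the other frames.

*Step 2: calibration.* Divide the frequency circle into $\lceil\sqrt{m_0}\,\rceil$ equal arcs. For each arc, output and function $\varphi_1,\dots,\varphi_r$, use the second group to form two averages over the bins of the arc:

- the average of $|Z_t|^2$ over frames, which estimates $|h|^2+\tau$;
- the average of $\operatorname{Re}(Z_t\bar Z_{t'}X_t^HX_{t'})$ over disjoint pairs of frames, which estimates $|h|^2$.

Truncate the estimates so that $|h|^2\ge0$ and $\tau\ge1$. For each output and arc, keep the function with the largest estimated ratio $\hat v=|h|^2/\tau$. If $\hat v>r$, add Gaussian noise to lower it to $r$. Scale the pilot to unit estimated noise variance.

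*Step 3: decision.* Partition $\mathbb C^{2N}$ into the dyadic cubes of side $2^{-n}$ in $[-n,n)^{4N}$ and one outer cell. Let $H_n$ be the analogue of $H$ for the cell probabilities. Fix $n$ such that
$$\log H_n(\mu,v)\le\log H(\mu,v)+1/r\qquad\text{for all }\mu\text{ and }v\in[0,r]^N. \tag{14}$$
This is possible because $\log p_{U,v}$ oscillates by $O(n2^{-n})$ on each cube, the outer cell has uniformly small probability, and $H$ is bounded below.

Let $\widehat P_k$ be the empirical cell distribution of the observations and pilots in bin $k$, over the third group. With divergences computed on the cells, put
$$\mathcal S_k=\Big\{U\text{ unitary}:\ \mathrm{KL}\big(\widehat P_k\,\|\,P_{U,\hat v(k)}\big)\le\lambda\Big\},\qquad\lambda=\frac{\log K}m+\frac1r.$$
Return a unit vector $g_{i,k}$ maximizing $\min_{U\in\mathcal S_k}|g^HU\mathbf e_i|^2$, or any unit vector if $\mathcal S_k$ is empty.

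**Theorem 1.** *Assume A1–A5, let $0<c\le1/2$, and suppose that*
$$\liminf_{K\to\infty}\frac m{\log K}>\frac1{\Psi(c)}.$$
*There is $r_0$, depending on the source and noise laws, on $L$, on $c$ and on this lower limit, such that for every fixed $r\ge r_0$ the estimator satisfies*
$$\sup_WP_W(\mathcal L\ge c)\to0.$$

*Proof.* Choose $\eta>0$ and $r_0\ge\max_{j,\omega}J_j(\omega)$ such that Lemma 3(ii) holds with $r_0$ for the set $\mathcal A$ of Lemma 4, and
$$\limsup\frac{\log K}m+\frac2{r_0}+4\eta<\Psi(c). \tag{15}$$
Take any sequence of channels, and any realizations of the first group that satisfy Lemma 4(i). It suffices to find a subsequence along which the conditional failure probability tends to zero. We take the one given by Lemma 4(ii), and order the outputs accordingly. A delay multiplies a pilot by a phase, which does not affect the calibration.

By Lemma 3(i), the second moments of the pilots and their gains converge uniformly in $k$, up to these phases, to continuous limits. Since $W_k$ is unitary, the second average in Step 2 has terms of mean $|E[ZY^H]|^2=|h|^2+o(1)$. Each average has variance $O(1/m_0)$, and there are $O(\sqrt{m_0})$ of them. By Chebyshev's inequality, the calibration is uniformly consistent. With probability tending to one, therefore,
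$$\hat v_j(k)\ge J_j(\omega_k)-1-2\eta\qquad\text{for all }j,k. \tag{16}$$

Condition on such a calibration. In the third group, the observation and pilot pairs in bin $k$ are i.i.d. By Lemma 3(i), their cell probabilities are $1+o(1)$ times those of $P_{W_k\Lambda_k,\hat v(k)}$, for some diagonal unitary $\Lambda_k$. This is uniform in $k$, since the model cell probabilities are bounded below and any sequence of bins has a subsequence on which all parameters converge. The method of types gives
$$P(\exists k:\ W_k\Lambda_k\notin\mathcal S_k)\le K(m+1)^Ce^{-m'(\lambda-o(1))}=e^{-m/r+o(m)}\to0.$$

Assume now that $W_k\Lambda_k\in\mathcal S_k$ for all $k$. For any probability measure $\mu$ on $\mathcal S_k$, the log-sum inequality and (14) give
$$\lambda\ge\int\mathrm{KL}(\widehat P_k\|P_{U,\hat v})\,d\mu(U)\ge-\log H_n(\mu,\hat v)\ge-\log H(\mu,\hat v)-\frac1r.$$
The function $\log D$ is nondecreasing and 1-Lipschitz in each $v_j$, because $|\alpha|,|\beta|\le1$. Suppose $\lambda_{\max}(E_\mu w_iw_i^H)=1-c$. Lemma 2 and (16) would give $\lambda+1/r\ge\Psi(c)-4\eta$, which contradicts (15) for large $K$. This eigenvalue equals $1$ for point masses and is continuous along mixtures. It therefore exceeds $1-c$ for every $\mu$ on $\mathcal S_k$.

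By the minimax theorem, with $\Sigma$ ranging over positive semidefinite matrices of trace one,
$$\max_\Sigma\ \min_{U\in\mathcal S_k}w_i^H\Sigma w_i=\min_\mu\lambda_{\max}(E_\mu w_iw_i^H)>1-c\ge\tfrac12.$$
An optimal $\Sigma$ is supported on the top eigenspace for an optimal $\mu$. That eigenspace is a line, since the eigenvalue exceeds half the trace. So $\Sigma=gg^H$ for a unit vector $g$. The returned vector thus satisfies $|g_{i,k}^Hw_{i,k}|^2>1-c$ for all $i$ and $k$. □

The constant cannot be improved, even when the source laws are known.

**Theorem 2.** *Assume A1–A5, let $0<c\le1/2$, and suppose that*
$$\limsup_{K\to\infty}\frac m{\log K}<\frac1{\Psi(c)}.$$
*Then every estimator, even one that knows the source and noise laws, satisfies*
$$\inf_WP_W(\mathcal L<c)\to0.$$

*Proof.* Extra frames can only help, so let $m=\lfloor a\log K\rfloor$ with $a>0$ and $a\Psi(c)<1$.

*Side information.* Cut each frame into segments of a fixed length $\ell>L$, except that the last has length in $[\ell,2\ell)$. Reveal the $L$ inputs $\xi_j(n)$ that precede each cut. Given these inputs, the segments are independent. Unconditionally, they are 1-dependent.

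Write the conditional density of a frame of $y$ as $e^{-\mathcal E(y)}$. The function $\mathcal E$ is a sum over sources and segments. Its second and third derivatives are bounded, since up to constants they are posterior cumulants of bounded variables.

The conditional score $\rho^+=\partial\mathcal E/\partial\bar y$ is $\sigma^{-2}$ times the conditional mean of the noise. It satisfies (7) and is uncorrelated across segments. Put
$$J_j^+(\omega)=\frac1\ell E\Big|\sum_{n=0}^{\ell-1}\rho_j^+(n)e^{-\imath\omega n}\Big|^2\ge1.$$
Realize one segment on $\mathbb Z$. By Lemma 1(i), $\sum_{n=0}^{\ell-1}\|\rho_j^+(n)-\rho_j(n)\|_2$ is bounded independently of $\ell$. So $J_j^+\to J_j$ uniformly as $\ell\to\infty$. For large $\ell$, $J_j^+-1$ is a nonzero trigonometric polynomial.

After renumbering the sources, we can therefore fix $\ell$, a frequency $\omega_*$ with $\omega_*/\pi$ irrational, and $\alpha,\beta$ satisfying (4), such that
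$$0<a\log D_*<1,\qquad D_*=\det(I_2+v_1\alpha\alpha^T+v_2\beta\beta^T),\qquad v_j=J_j^+(\omega_*)-1.$$

*Two hypotheses per bin.* Let $U_+$ be the identity except for its leading $2\times2$ block, whose columns are
$$w_1=e^{\imath\theta_1}\big(\sqrt{1-c},\ \imath\sqrt c\big)^T,\qquad w_2=e^{\imath\theta_2}\big(\imath\sqrt c,\ \sqrt{1-c}\big)^T. \tag{17}$$
Choose the angles so that $\operatorname{Im}w_1=\alpha$ and $\operatorname{Im}w_2=\beta$, and let $U_-=\overline{U_+}$. For the uniform measure $\mu$ on $\{U_+,U_-\}$, we have
$$H(\mu,v)=1/D_*,\qquad E_\mu w_1w_1^H=\operatorname{diag}(1-c,c,0,\dots,0).$$
So no unit vector has crosstalk below $c$ for the first columns of both matrices.

Let $\mathcal K=\{k:|\omega_k-\omega_*|\le1/\log K\}$. Draw $W_k$ independently from $\mu$ for $k\in\mathcal K$, and set $W_k=I$ elsewhere. If $\mathcal L<c$, one of the $N$ outputs determines all the signs. Maximum likelihood is the optimal decoder for these signs. It thus suffices to show that, with probability tending to one, flipping a single sign increases the likelihood. Fix the true signs. By symmetry, we may assume that at least half are $+$, and we consider only those bins.

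*The likelihood ratio.* Let $\Delta=(U_-^HU_+-I)Y(k)$, and let $R(k)$ be the DFT of $\rho^+$. In one frame, a flip at bin $k$ changes the log-likelihood by
$$\mathcal E(y)-\mathcal E(y+\Delta\epsilon_k)=-2\operatorname{Re}R(k)^H\Delta-\sum_jJ_j^+(\omega_k)|\Delta_j|^2+O_{L^4}(K^{-1/2}). \tag{18}$$
Indeed, the cubic remainder is $O(K^{-1/2}|\Delta|^3)$. The second-order coefficients are averages of bounded 1-dependent variables, so they fluctuate by $O(K^{-1/2})$ in every $L^p$ with $p<\infty$. By (7), the coefficient of $|\Delta_j|^2$ has mean $J_j^+(\omega_k)+O(1/K)$. That of $\Delta_j^2$ has mean $O(1/K)$, because it involves a geometric sum with ratio near $e^{2\imath\ell\omega_*}\ne1$. By Markov's inequality, the error in (18) is $o(1)$ in all bins and frames simultaneously, with probability tending to one.

Let $V_k=(Y(k),R(k))$. By (7), $EY(k)R(l)^H=\delta_{kl}I$ and $EY(k)R(l)^T=0$. The pseudo-covariances of $R$ on $\mathcal K$ are $O(1/K)$, by the same geometric sum. For distinct $k,l\in\mathcal K$, we also have $ER(k)R(l)^H=O(1/K)$. To see this, put $\delta=\omega_k-\omega_l$ and let $\ell'$ be the length of the last segment. The sum of $e^{\imath\ell b\delta}$ over the regular segments $b$ has modulus $|e^{-\imath\ell'\delta}-1|/|e^{\imath\ell\delta}-1|\le\pi$.

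By (G), the pair $(V_k,V_l)$ therefore agrees with a pair of independent Gaussian vectors up to $O(K^{-1/2})$ on smooth test functions. Each $V_k$ converges, uniformly over $\mathcal K$, to $V=(Y,R)$ with $R_j=Y_j-\sqrt{v_j}\,\zeta_j$. The quadratic form in (18) converges locally uniformly to
$$Q(V)=-2\operatorname{Re}R^H\Delta-\sum_j(1+v_j)|\Delta_j|^2.$$
Expanding the density in (9) shows that $Q(V)$ is exactly $\log(p_{U_-,v}/p_{U_+,v})$ under $P_{U_+,v}$.

*Some flip succeeds.* The function $\psi(s)=\log Ee^{sQ(V)}$ satisfies $\psi(1/2)=-\log D_*<0$ and is strictly convex on $(0,1)$. Complex conjugation exchanges the two hypotheses, so $\psi(s)=\psi(1-s)$. Tilt the law of $V$ by $e^{sQ}$, with $s$ slightly above $1/2$, and condition on a large ball. We obtain a law $\nu$ under which $Q$ has positive mean, and whose divergence from the law of $V$ is less than $1/a$.

Take finitely many smooth compactly supported functions $\kappa_i\ge0$ whose sum is at most one, and equals one on the ball. Put $\nu_i=\int\kappa_i\,d\nu$ and $p_i=E\kappa_i(V)$, and retain the indices with $\nu_i>0$. These have $p_i>0$. If the supports are small enough, then
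$$\sum_i\nu_i\inf_{\operatorname{supp}\kappa_i}Q>0,\qquad\sum_i\nu_i\log\frac{\nu_i}{p_i}<\frac1a,$$
the second inequality by data processing.

In each frame, give bin $k$ the label $i$ with probability $\kappa_i(V_k)$, independently given the data. Let $E_k$ be the event that the $m$ labels of bin $k$ have proportions $\nu_i$, rounded to multiples of $1/m$. For some $\varepsilon>0$, and uniformly in $k\ne l$,
$$P(E_k)\ge K^{-1+\varepsilon},\qquad P(E_k\cap E_l)=\big(1+O(K^{-1/2})\big)^mP(E_k)P(E_l).$$
There are at least $K/(C\log K)$ bins under consideration. By Chebyshev's inequality, some $E_k$ occurs with probability tending to one. For that bin, the sum of (18) over the frames is positive. □

In the *permutation problem*, each bin has already been separated, and the $W_k$ are unknown permutation matrices. Exact alignment means finding all of them up to one common permutation.

**Theorem 3.** *Assume A1–A4 and consider the permutation problem, with $\Psi(1/2)$ given by (6).*

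*(i) If $\limsup m/\log K<1/\Psi(1/2)$, the worst-case probability of exact alignment tends to zero for every method.*

*(ii) If $\liminf m/\log K>1/\Psi(1/2)$, exact alignment is achieved with probability tending to one, uniformly in $W$, by an algorithm whose running time is polynomial in $K$ and $m$. It uses only $N$, $L$ and a sufficiently large fixed $r$.*

*Proof.* (i) For $c=1/2$, the minimum in (3) is attained with $\theta_1=0$ and $\theta_2=-\pi/2$ in (17). Then $U_-$ is $U_+$ with its first two columns exchanged. Multiplying the bins in $\mathcal K$ by $U_+^H$ turns the proof of Theorem 2 into a proof for the permutation problem.

(ii) We replace Step 1 by a convex program. The reference signal $z=N^{-1/2}\sum_ix_i=N^{-1/2}\sum_jy_j$ is observed. For $|d|\le3L$, let $\phi_d(n)=\chi(z(n))\overline{\chi(z(n+d))}-\delta_{d0}$. Form the $NK\times NK$ matrix with blocks
$$\widehat M_d(k,l)=\frac1{m_0}\sum_{t\le m_0}X_t(k)X_t(l)^H\sum_n\phi_{d,t}(n)e^{\imath(\omega_k-\omega_l)n}.$$
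Without clipping, its expectation would be
$$M_d(k,l)=N^{-1}e^{-\imath\omega_kd}\,\mathbf 1\mathbf 1^T+W_k\operatorname{diag}_j\big(T_{j,d}(\omega_k,\omega_l)\big)W_l^T.$$
Here $T_{j,d}$ is a trigonometric polynomial whose coefficients are the fourth-order cumulants of source $j$ with first lag $d$, divided by $N$. By A3, $\sum_d|T_{j,d}|^2>0$ almost everywhere.

For filters $f,f'$ applied to $X$, with outputs $u,u'$, the quantity $K^{-2}\sum_{k,l}f_k\widehat M_d(k,l)f_l'^H$ is the empirical mean of $\phi_du\bar u'$. The proof of Lemma 4(i) controls this mean when $u$ and $u'$ are clipped. The same net argument bounds the empirical root mean square of $u-\chi(u)$ uniformly by $Cm_0^{-1/4}$, since that quantity is $(m_0K)^{-1/2}$-Lipschitz. With probability tending to one, therefore,
$$\|\widehat M_d-M_d\|_{\infty\to1}\le CR^2m_0^{-1/4}K^2,\qquad R=\log m_0.$$

Let $\gamma_2(M)$ be the least product of the largest row norms of $A$ and $B$ over all factorizations $M=AB^H$. Grothendieck's inequality states that $|\langle E,M\rangle|\le C\gamma_2(M)\|E\|_{\infty\to1}$. We have $\gamma_2(M_d)\le C$, because $M_d$ is a sum of boundedly many rank-one matrices with bounded entries.

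Let $\widetilde M_d$ be the Frobenius projection of $\widehat M_d$ onto $\{\gamma_2\le R\}$. This is a semidefinite program. For large $K$,
$$\|\widetilde M_d-M_d\|_F^2\le2\operatorname{Re}\langle\widehat M_d-M_d,\widetilde M_d-M_d\rangle\le CR^3m_0^{-1/4}K^2=o(K^2).$$
A solution with objective error $O(1)$ gives the same conclusion.

Pick a bin $l$ uniformly at random. Match component $i'$ of bin $l$ with the component $i$ of bin $k$ that maximizes
$$\sum_d\big|\widetilde M_d(k,l)_{ii'}-N^{-1}e^{-\imath\omega_kd}\big|^2.$$
Use the identity if the result is not a permutation. For $M_d$, this sum is zero for a wrong match and equals $\sum_d|T_{j,d}|^2$ for the right one. By Markov's inequality, all but $o(K)$ bins are aligned correctly, with probability tending to one. The conclusion of Lemma 4(ii) thus holds with $a_j=1$.

Now run Steps 2 and 3. Restrict $U$ to permutation matrices whose columns are multiplied by $m$-th roots of unity, which leaves $N!\,m^N$ candidates. Rounding the phases changes the log cell probabilities by $O(1/m)$. By the proof of Theorem 1, each $\mathcal S_k$ still contains a candidate with the true permutation.

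It contains no other permutation. Otherwise, the uniform measure on two candidates would have $\lambda_{\max}(E_\mu w_iw_i^H)=1/2$ for some $i$, which that proof excludes. Finally, the pilots require $O(mK)$ FFTs, and the cell probabilities are Gaussian integrals of fixed dimension, needed only to accuracy $1/m$. □

### 4.2. Specific cases

#### 4.2.1. Sources with a common Fisher spectrum

Suppose all $J_j$ coincide, and let $J>1$ be their minimum over $\omega$. Parametrize $\alpha$ and $\beta$ as in (17), and put
$$v=J-1,\qquad x=(1-2c)\cos(\theta_1-\theta_2),\qquad y=\cos(\theta_1+\theta_2).$$
The determinant in (3) equals $J-vxy+v^2(y-x)^2/4$, where $|x|\le1-2c$ and $|y|\le1$. We may take $x\ge0$. The best $y$ is then $\min(1,x(1+2/v))$, and the resulting value decreases in $x$. Hence
$$e^{\Psi(c)}=\begin{cases}(1+(J-1)c)^2,&0<c\le1/(J+1),\\ 4Jc(1-c),&1/(J+1)\le c\le1/2.\end{cases}$$
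If $K^{1/m}\to z\in(1,J)$, Theorems 1 and 2 give the exact minimax worst crosstalk:
$$c_*(z)=\begin{cases}\dfrac{\sqrt z-1}{J-1},&\sqrt z\le\dfrac{2J}{J+1},\\[2mm]\dfrac{1-\sqrt{1-z/J}}2,&\text{otherwise.}\end{cases}$$
Every level above $c_*(z)$ is attainable, and none below it. For $z>J$, even the ordering of the sources cannot be recovered in all bins.

#### 4.2.2. i.i.d. sources

Here each $J_j>1$ is constant, so all the thresholds are finite multiples of $\log K$. This may be compared with treating each bin alone. For circularly symmetric i.i.d. symbols, the third cumulants vanish, and the entropic central limit expansion [18] puts $Y(k)$ at divergence $O(K^{-2})$ from $\mathcal{CN}(0,I)$. That law is unitarily invariant. So $o(K^2)$ frames of a single bin carry asymptotically no information about $W_k$, whereas $O(\log K)$ frames of all bins suffice.

#### 4.2.3. Coded QPSK sources

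Coded signals motivate [1]. For QPSK sources satisfying A1 and A2, coding never raises the thresholds. Let $\rho_0$ be the score of one noisy QPSK symbol, and let $J_0=E|\rho_0|^2>1$ be the Fisher information of the uncoded source.

Given $s$, the variables $\rho_0(y(n))$ are independent. By quarter-turn symmetry, their conditional means are a fixed multiple of $s(n)$. So the process $\rho_0(y(n))$ is white, with spectrum $J_0$. By (7), its cross-spectrum with $\rho$ is also $J_0$. The Cauchy-Schwarz inequality gives $J(\omega)\ge J_0$ for all $\omega$. Assumption A3 holds automatically. Hence $(1+\varepsilon)\log K/\log J_0$ frames solve the permutation problem for every such code, without the receiver knowing it.

#### 4.2.4. Limits of the results

The proofs use the circular model, unitary mixing, finite source memory and a fixed positive noise level. For general unitary channels, Step 1 is a global maximization, and no polynomial running time is claimed. The lower bounds concern unrestricted frequency responses, so channels known to be much shorter than the frame may need fewer frames.
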